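# A Sharp Trade-off Between Stealth and State Estimation in Noisy Linear Control Systems with Quadratic Output Under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an adversary who reads and overwrites a scalar quadratic sensor can learn about a stable linear control system without raising an alarm. The plant has nondegenerate process noise of intensity $\varepsilon$, and the sensor has white noise of intensity $\sigma>0$. The defender may use any detector with false-alarm probability at most $e^{-\beta}$ over a horizon $T\ge1$. Put $\beta^\star=1/\varepsilon+\sigma/\varepsilon^3$. Suppose that the attack can affect the sensor, and that $\beta$ lies between a constant plus $\log T$ and a small multiple of $\min\{\beta^\star,\sigma^{-2}\}$. Then the best adversary, facing the best detector, removes a fraction of order $\varepsilon^2\beta+(\beta/\beta^\star)^2$ of the open-loop prediction error. The constants do not depend on the noise levels or the horizon. For a fixed horizon and $\varepsilon^2\ll\sigma\ll\varepsilon$, we find the exact limiting trade-off curve. For a fixed horizon and $\sigma\ll\varepsilon$, under additional rank and structural conditions, the adversary passes from no gain to full reconstruction at the scale $\beta^\star$.

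## 1. Introduction

An adversary who holds the sensor channel of a cyber-physical system (CPS) can use it in two ways. Reading the channel gives information about the state. Writing to it moves the plant, and for a nonlinear sensor this can make the readings more informative. Writing also leaves evidence in the data received by the controller. This paper quantifies how much evidence an adversary must leave in order to learn the state.

Quadratic sensors, such as those measuring energy or squared range, are a natural setting for the question, since their linearization vanishes at the equilibrium. Manaa, van de Wouw and Chong (2026) showed that an injected signal can make the linearization of such a loop observable while preserving local exponential stability. They also pointed to a trade-off between estimation and stealth.

Their noise-free model cannot measure this trade-off, for two reasons. First, a copy of the stable loop already converges to the true state, so no lasting secret remains. Second, preserving stability does not prevent detection by a test on the data. We therefore add process and sensor noise, and let the defender use an arbitrary test.

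Earlier studies address other parts of the problem. Umsonst and Sandberg (2021) characterize controller confidentiality for linear Gaussian loops, where an injected signal does not change the estimation error. Chong (2022) uses intermittent probing in nonlinear loops, with stealth defined through stability. Berkane et al. (2023) give excitation conditions for quadratic outputs, without a detector. Bai et al. (2017) and Zhou and Hu (2026) trade statistical stealth against damage in linear systems. Passive filtering with precise nonlinear sensors is studied by Fleming and Pardoux (1989) and van Handel (2009). To our knowledge, no matching bounds were known for the state information that an undetected attack can extract from a nonlinear loop.

All our results concern stable linear loops with one quadratic sensor and nondegenerate process noise. The contributions are the following.

- We determine the value of the game between adversary and detector up to constant factors, uniformly in the horizon and in both noise levels, in the parameter range (9) (Theorem 5). At a fixed false-alarm probability and horizon, an undetected adversary removes only a fraction $O(\varepsilon^2)$ of the prediction error, however precise the sensor is.
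- We construct strategies for both sides that are optimal up to these factors. The detector is a first-order filter with a threshold. The attack forges a rare excursion of the attack-free loop. With a precise sensor it obtains a constant fraction at $\beta\asymp1/\varepsilon$.
- For a fixed horizon, we compute the exact limiting curve when $\varepsilon^2\ll\sigma\ll\varepsilon$ (Theorem 6). We also give sufficient conditions for full reconstruction above the threshold when $\sigma\ll\varepsilon$ (Theorem 7).

Section 2 formulates the game. Section 3 constructs the attack. Section 4 designs the detector and states the theorems. Section 5 treats an example, and Section 6 concludes. Longer proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that depend only on the system matrices, unless stated otherwise, and $\asymp$ means equality up to such factors. We set $(k*u)(t)=\int_0^tk(t-s)u(s)\,ds$. For a continuous path $Y$ with $Y_0=0$, we set $k*dY=k(0)Y+\dot k*Y$.

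## 2. Problem Formulation

### 2.1 Problem setup and challenges

The plant has state $x_p\in\mathbb R^n$ and a scalar sensor with $Q=Q^\top$:
$$
\Sigma_p:\quad dx_p=A_px_p\,dt+B_p\,dU+\varepsilon G\,dW,\qquad dY=x_p^\top Qx_p\,dt+\sigma\,dV. \tag{1}
$$
Here $W,V$ are independent standard Brownian motions, and $U,Y$ are the integrated input and measurement. The controller receives a possibly forged signal $\tilde Y$:
$$
\Sigma_c:\quad dx_c=A_cx_c\,dt+B_c\,d\tilde Y,\qquad dU=C_cx_c\,dt+D_c\,d\tilde Y. \tag{2}
$$
The attack-free loop has $\tilde Y=Y$. Define
$$
A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\qquad B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\qquad k(t)=\begin{bmatrix}I&0\end{bmatrix}e^{At}B .
$$

**Assumption 1 (Stability and noise).** The matrix $A$ is Hurwitz, $G$ is square and invertible, $0<\varepsilon\le1$, and $\sigma>0$. Moreover, $x_c(0)=0$, and $x_p(0)\sim\mathcal N(0,\varepsilon^2P_\infty)$ is independent of $W,V$, where $A_pP_\infty+P_\infty A_p^\top+GG^\top=0$.

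By linearity,
$$
x_p=r+\varepsilon\xi,\qquad r=k*d\tilde Y,\qquad d\xi=A_p\xi\,dt+G\,dW, \tag{3}
$$
where $\xi$ is a stationary Ornstein–Uhlenbeck (OU) process. Anyone who knows $\tilde Y$ can compute $x_c$ and the open-loop prediction $r$. The secret is therefore $\xi$.

Introduce
$$
\alpha=\frac{\sigma+\varepsilon^2}{\varepsilon},\qquad \beta^\star=\frac{\alpha}{\varepsilon^2},\qquad \theta=\frac{\varepsilon^2}{\sigma+\varepsilon^2}.
$$
Subtracting the known part of the measurement gives
$$
dZ:=\frac{dY-r^\top Qr\,dt}{\varepsilon\alpha}=\Big(2(r/\alpha)^\top Q\xi+\theta\,\xi^\top Q\xi\Big)dt+(1-\theta)\,dV. \tag{4}
$$
The first term is the linear sensor induced by the attack. It becomes significant when $|r|$ is of order $\alpha$.

**Assumption 2 (Authority).** The function $Qk$ is not identically zero.

If Assumption 2 fails, then $Qr=0$ for every attack. The data are then invariant under $\xi\mapsto-\xi$, and the best estimate of $\xi$ is zero.

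### 2.2 The detector

A *detector* is a measurable set $\mathcal S$ of continuous paths on $[0,T]$. It raises an alarm if $\tilde Y\notin\mathcal S$. It has *level* $\beta$ if, in the attack-free loop,
$$
\mathbb P\big(\text{the solution exists on }[0,T]\text{ and }Y\notin\mathcal S\big)\le e^{-\beta}.
$$
Existence is mentioned because the quadratic feedback is only locally stable. Tests on $x_c$, on $U$, or on any residual are included, since these are functions of $\tilde Y$.

### 2.3 Adversary capabilities and objectives

**Assumption 3 (Adversary).** The adversary knows the model and the detector, and has a private random seed independent of $(\xi,V)$. An *attack* is a measurable nonanticipative rule that maps the seed and $Y$ to a continuous path $\tilde Y$ with $\tilde Y_0=0$, and for which (1)–(2) have a weak solution on $[0,T]$.

The adversary has two goals.

**Objective 1 (Stealth).** Keep $\tilde Y\in\mathcal S$.

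**Objective 2 (State estimation).** Estimate $x_p(T)$ more accurately than $r(T)$ does.

Let $m_T$ be the conditional mean of $\xi_T$ given the seed and $Y$ on $[0,T]$. The *leakage* is
$$
\mathcal L(\beta,T)=\inf_{\mathcal S\text{ of level }\beta}\ \sup_{\text{attacks}}\ \mathbb E\big[|m_T|^2\,\mathbf 1\{\tilde Y\in\mathcal S\}\big]. \tag{5}
$$
To interpret it, let $\hat\xi$ range over square-integrable estimates that equal zero when an alarm is raised. Then
$$
\mathbb E\big[|m_T|^2\mathbf 1\{\tilde Y\in\mathcal S\}\big]=\max_{\hat\xi}\ \mathbb E\big[|\xi_T|^2-|\xi_T-\hat\xi|^2\big]. \tag{6}
$$
Thus $\mathcal L/\operatorname{tr}P_\infty\in[0,1]$ is the fraction of the prediction error removed without an alarm. It is nondecreasing in $\beta$.

## 3. Inducing Observability Without an Alarm

The adversary simulates the attack-free loop with shifted noise and transmits the simulated measurement. This resembles a replay attack (Mo and Sinopoli, 2009), except that the transmitted record is a deliberately chosen rare event.

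Let $(\xi^0,V^0)$ be a private copy of $(\xi,V)$. Choose deterministic functions $\zeta\in H^1$ and $v\in L^2$, and put $\xi'=\xi^0+\zeta$ and $V'=V^0+\int v\,dt$. The *forged excursion* with shifts $(\zeta,v)$ is the solution of
$$
d\tilde Y=y'\,dt+\sigma\,dV',\qquad y'=(\varepsilon\xi'+r)^\top Q(\varepsilon\xi'+r),\qquad r=k*d\tilde Y. \tag{7}
$$
The adversary holds $\tilde Y$ constant if $|r|$ ever reaches $1$. With zero shifts, (7) is the attack-free loop.

The energy of the shifts is $\mathcal E=I(\zeta)+\frac12\int_0^Tv^2dt$, where
$$
I(\zeta)=\tfrac12\zeta(0)^\top P_\infty^{-1}\zeta(0)+\tfrac12\int_0^T|G^{-1}(\dot\zeta-A_p\zeta)|^2dt .
$$
By the Cameron–Martin formula, the log-likelihood ratio of the shifted noise has distribution $\mathcal N(\mathcal E,2\mathcal E)$ under the shifted law. Suppose $\mathcal E<\beta$, and split according to whether this log-ratio exceeds $(\mathcal E+\beta)/2$. For every detector of level $\beta$, Chebyshev's inequality gives
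$$
\mathbb P\big(\text{(7) has a solution on }[0,T]\text{ and it is rejected}\big)\le\frac{8\mathcal E}{(\beta-\mathcal E)^2}+e^{-(\beta-\mathcal E)/2}. \tag{8}
$$

The next lemma controls the feedback in (7).

**Lemma 1.** Under Assumption 1, there is $M_0>0$, independent of $T,\varepsilon,\sigma$, with the following property. If
$$
M:=\sup_{[0,T]}\big(\varepsilon^2|\xi'|^2+\sigma|k*dV'|\big)\le M_0,
$$
then (7) has a solution on $[0,T]$, and
$$
|r|\le CM<1,\qquad |y'-\varepsilon^2\xi'^\top Q\xi'|\le CM^{3/2}.
$$

*Proof.* See Appendix A.1.

At energy of order $\beta$, a shift of the sensor noise produces a signal of size $\sigma\sqrt\beta$. A shift of the process noise is squared by the sensor and produces a signal of size $\varepsilon^2\beta$. Accordingly, set
$$
\lambda=\varepsilon^2\beta+\sigma\sqrt\beta,\qquad \gamma=\lambda/\alpha .
$$
We work in the range
$$
T\ge1,\qquad \beta_0+\log T\le\beta\le c_0\min\{\beta^\star,\sigma^{-2}\}, \tag{9}
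$$
where $\beta_0\ge1$ is large and $c_0>0$ is small, depending only on the system matrices.

In this range $\varepsilon^2\beta\le2c_0$, as is seen by treating $\sigma\le\varepsilon$ and $\sigma>\varepsilon$ separately. Hence $\lambda$ and $\gamma$ are as small as we wish, and we take $\gamma\le1$. Also,
$$
\gamma=\beta/\beta^\star+(1-\theta)\varepsilon\sqrt\beta,\qquad\text{so that}\qquad \gamma^2\asymp\varepsilon^2\beta+(\beta/\beta^\star)^2. \tag{10}
$$
For the last relation, note that $1-\theta\ge1/2$ if $\sigma\ge\varepsilon^2$, and that $\beta/\beta^\star\ge\varepsilon\sqrt\beta/2$ otherwise.

**Lemma 2.** Under Assumptions 1–3 and (9), one forged excursion satisfies
$$
\mathbb E\big[|m_T|^2\mathbf 1\{\tilde Y\in\mathcal S\}\big]\ge c\gamma^2
$$
for every detector $\mathcal S$ of level $\beta$.

*Proof.* See Appendix A.2.

## 4. Detector Design

We now show that no attack does better, even if it adapts to the measurements over a very long time.

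### 4.1 Detector structure

Let $\tau=\min\{1,\sigma/\varepsilon^2\}$. The detector is
$$
\tau\,d\hat y=-\hat y\,dt+d\tilde Y,\quad \hat y_0=0,\qquad \mathcal S_\star=\Big\{\sup_{[0,T]}|\hat y|<C_\star\lambda\Big\}. \tag{11}
$$

**Lemma 3.** Under Assumption 1 and (9), the detector $\mathcal S_\star$ has level $\beta$ for a suitable constant $C_\star$.

*Proof.* See Appendix A.3.

### 4.2 What an accepted attack can reveal

A signal accepted by (11) breaks the symmetry $\xi\mapsto-\xi$ only weakly in each unit of time. The difficulty is that this weak evidence might accumulate, especially when $\sigma$ is tiny.

We rule this out using a property of a single quadratic form. In suitable coordinates, it and the process noise are both invariant under each individual sign change. Zero crossings of the coordinates then erase old evidence about the sign of the state.

**Lemma 4.** Under Assumptions 1 and 3, suppose that $\gamma\le1$ and that an attack satisfies $|\hat y|\le C_\star\lambda$ on $[0,T]$ almost surely. Then
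$$
\mathbb E|m_T|^2\le C\gamma^2,
$$
with $C$ independent of the attack and of $T,\varepsilon,\sigma,\beta$.

*Proof.* See Appendix A.4.

### 4.3 The trade-off between stealth and estimation

The three preceding lemmas give the main result.

**Theorem 5.** Under Assumptions 1–3, there are $\beta_0,c_0,c,C>0$, depending only on the system matrices, such that throughout the range (9),
$$
c\Big[\varepsilon^2\beta+\Big(\frac{\beta}{\beta^\star}\Big)^2\Big]\le\mathcal L(\beta,T)\le C\Big[\varepsilon^2\beta+\Big(\frac{\beta}{\beta^\star}\Big)^2\Big],\qquad \beta^\star=\frac1\varepsilon+\frac{\sigma}{\varepsilon^3}.
$$
The detector (11) enforces the upper bound against all attacks. One attack achieves the lower bound against all detectors of level $\beta$.

*Proof.* The lower bound follows from Lemma 2 and (10).

For the upper bound, use $\mathcal S_\star$, which has level $\beta$ by Lemma 3. Given any attack, modify it by holding $\tilde Y$ constant from the first time $|\hat y|=C_\star\lambda$. The modified attack satisfies the hypothesis of Lemma 4. The event of no alarm is known to the adversary, and on it the two attacks produce the same data. Their conditional means therefore agree on that event. Lemma 4 and (10) complete the proof. ∎

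**Remark 1.** The same scale governs stealth measured by relative entropy. Suppose that the law of $\tilde Y$ has relative entropy at most $\mathcal D$ with respect to the attack-free law. By data processing, (11) rejects it with probability at most $(\mathcal D+\log2)/\beta$. Since $\mathbb E|m_T|^4\le C$, in the range (9) we obtain
$$
\mathbb E|m_T|^2\le C\gamma^2+C\sqrt{(\mathcal D+1)/\beta}.
$$
Let $\sigma\le\varepsilon\to0$ and $\mathcal D+\log T=o(\beta^\star)$. Choosing $1+\mathcal D+\log T\ll\beta\ll\beta^\star$ shows that $\mathbb E|m_T|^2\to0$.

### 4.4 At and above the threshold

Fix $T\ge1$. For $\zeta\in H^1$, put $r_\zeta=k*(\zeta^\top Q\zeta)$, and let $P_\zeta$ solve
$$
\dot P=A_pP+PA_p^\top+GG^\top-4PQr_\zeta r_\zeta^\top QP,\qquad P(0)=P_\infty. \tag{12}
$$
Define
$$
\Gamma(b)=\operatorname{tr}P_\infty-\min_{I(\zeta)\le b}\operatorname{tr}P_\zeta(T).
$$
The set $\{I\le b\}=\sqrt b\,\{I\le1\}$ is compact in the uniform norm, and $P_\zeta(T)$ depends continuously on $\zeta$. Thus the minimum is attained and $\Gamma$ is continuous.

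**Theorem 6 (Exact curve).** Under Assumptions 1 and 3, fix $T\ge1$ and $b>0$. If $\varepsilon\to0$, $\sigma/\varepsilon\to0$ and $\sigma/\varepsilon^2\to\infty$, then
$$
\mathcal L(b\beta^\star,T)\longrightarrow\Gamma(b).
$$

*Proof.* See Appendix A.5.

In this regime the game reduces to a deterministic optimal control problem. The proof also shows that adapting the attack to the measurements brings no asymptotic benefit.

**Theorem 7 (Full reconstruction).** Under Assumptions 1 and 3, fix $T\ge1$, and let $\varepsilon\to0$ and $\sigma/\varepsilon\to0$. Suppose that $Q$ is nonsingular, that the vectors $k(t)$, $t\ge0$, span $\mathbb R^n$, and that one of the following holds:

- (a) $Q$ is indefinite;
- (b) $n\le2$;
- (c) $\sigma/\varepsilon^2\to0$, and $QGG^\top$ has distinct eigenvalues.

Then
$$
\frac{\mathcal L(\beta,T)}{\operatorname{tr}P_\infty}\longrightarrow
\begin{cases}0,&\text{if }\beta/\beta^\star\to0,\\ 1,&\text{if }\beta/\beta^\star\to\infty.\end{cases}
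$$

*Proof.* See Appendix A.6.

## 5. Illustrative Example

We take the loop of Manaa et al. (2026) and add noise with $G=I$:
$$
A_p=\begin{bmatrix}-6&2\\-5&-1\end{bmatrix},\quad A_c=\begin{bmatrix}-7&4\\-8&-7\end{bmatrix},\quad B_p=B_c=\begin{bmatrix}1\\1\end{bmatrix},
$$
with $C_c=[1\ \ 0]$, $D_c=1$ and $Q=\frac12I$.

The matrix $A$ is Hurwitz. The vectors $k(0)=[1,1]^\top$ and $\dot k(0)=[-3,-5]^\top$ are independent. Hence Theorems 5 and 6 apply, as does Theorem 7(b). For a fixed horizon and $\varepsilon\to0$, they give the following orders.

| Sensor noise | Leakage in the range (9) | Scale of $\beta$ for a constant fraction |
|---|---|---|
| $\sigma\le\varepsilon^2$ | $\varepsilon^2\beta^2$ | $\varepsilon^{-1}$ |
| $\sigma=\varepsilon^{3/2}$ | $\varepsilon^2\beta+\varepsilon^3\beta^2$ | $\varepsilon^{-3/2}$ |
| $\sigma=\varepsilon$ | $\varepsilon^2\beta$ | $\varepsilon^{-2}$ |

In the first two rows, the adversary reconstructs the state once $\beta$ is much larger than the listed scale. In all three, a detector with a fixed false-alarm probability limits the leakage to $O(\varepsilon^2)$.

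Thus observability can be induced in this loop without destabilizing it, as Manaa et al. showed. With small noise, however, an undetected adversary gains a constant fraction only if the defender insists on a false-alarm probability exponentially small in $\beta^\star$.

## 6. Conclusion

For stable linear loops with one quadratic sensor and nondegenerate process noise, we determined the trade-off between stealth and state estimation up to constants in the range (9). We also obtained its exact limit for $\varepsilon^2\ll\sigma\ll\varepsilon$, and sufficient conditions for full reconstruction.

Degenerate process noise and several sensors are not covered. The exact curve for $\sigma=O(\varepsilon^2)$ remains open, as does full reconstruction for definite $Q$ outside cases (b) and (c) of Theorem 7.

## References

Adler, R.J. and Taylor, J.E. (2007). *Random Fields and Geometry*. Springer.

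Bai, C.-Z., Pasqualetti, F., and Gupta, V. (2017). Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82.

Berkane, S., Theodosis, D., Hamel, T., and Dimarogonas, D.V. (2023). State estimation for linear systems with quadratic outputs. arXiv:2312.10684.

Chong, M.S. (2022). Controller confidentiality for nonlinear systems under sensor attacks. *IEEE Conference on Decision and Control*.

Deuschel, J.-D. and Stroock, D.W. (1989). *Large Deviations*. Academic Press.

Fleming, W.H. and Pardoux, E. (1989). Piecewise monotone filtering with small observation noise. *SIAM Journal on Control and Optimization*, 27.

Hairer, M. and Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Liptser, R.S. and Shiryaev, A.N. (2001). *Statistics of Random Processes II*. Springer.

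Manaa, Z.M., van de Wouw, N., and Chong, M.S. (2026). Confidentiality of linear control systems with quadratic output under sensor attacks. *IFAC World Congress*; extended version on arXiv.

Mo, Y. and Sinopoli, B. (2009). Secure control against replay attacks. *Allerton Conference*.

Umsonst, D. and Sandberg, H. (2021). On the confidentiality of controller states under sensor attacks. *Automatica*, 123.

van Handel, R. (2009). When do nonlinear filters achieve maximal accuracy? arXiv:0901.1084.

Yor, M. (1979). Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$. *Séminaire de Probabilités XIII*.

Zhou, H. and Hu, R. (2026). Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach. arXiv:2605.05545.

## Appendix A

We use a standard Gaussian bound. Let $X$ be the output of a fixed stable, strictly proper linear filter driven by white noise, either stationary or started at zero. Its supremum over a unit interval has all moments, uniformly in the interval. The Borell–TIS inequality (Adler and Taylor, 2007, Ch. 2) and a union bound give
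$$
\mathbb P\Big(\sup_{[0,T]}|X|^2>Ca\Big)\le\tfrac13e^{-a},\qquad T\ge1,\quad a\ge1+\log T. \tag{13}
$$

### A.1 Proof of Lemma 1

Let $R(t)=\sup_{s\le t}|r(s)|$. We have $r=k*y'+\sigma k*dV'$, and $k$ is integrable on $[0,\infty)$. Hence $R\le C_1(M+R^2)$ as long as the solution exists.

Since $R$ is continuous and $R(0)=0$, it follows that $R\le2C_1M$ whenever $4C_1^2M<1$. Thus $y'$ stays bounded and there is no finite escape. Finally,
$$
|y'-\varepsilon^2\xi'^\top Q\xi'|\le C\big(\varepsilon|\xi'||r|+|r|^2\big)\le CM^{3/2}.\qquad∎
$$

### A.2 Proof of Lemma 2

**The profile.** Choose $f$ with $f^\top Qf\ne0$, and put
$$
\zeta_0(t)=\max\{t-T+1,0\}\,f,\qquad u=\zeta_0^\top Q\zeta_0,\qquad r_0=k*u.
$$
Scale $f$ so that $I(\zeta_0)+\frac12\int u^2\le\frac12$. On $[T-1,T]$, the third derivative of $r_0$ is a nonzero multiple of $k(t-T+1)$. By Assumption 2 and analyticity, $Qr_0$ is not identically zero there. Hence some bounded function $\varphi$ satisfies
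$$
\int_{T-1}^T\varphi(t)\,e^{A_p(T-t)}P_\infty Qr_0(t)\,dt\ne0. \tag{14}
$$
Up to a time translation, these choices do not depend on $T$.

**The attack.** Use the shifts $(\sqrt\beta\zeta_0,\sqrt\beta u)$, whose energy is at most $\beta/2$. By (13), $M\le C\lambda$ with probability at least $1-e^{-\beta}$. For small $c_0$, Lemma 1 then gives
$$
|r-\lambda r_0|\le C\lambda^{3/2}+|N|,\qquad N=\varepsilon^2k*\big(2\sqrt\beta\,\zeta_0^\top Q\xi^0+(\xi^0)^\top Q\xi^0\big)+\sigma k*dV^0 .
$$
Since $k$ decays exponentially,
$$
\mathbb E\sup_{[T-1,T]}|N|\le C(\varepsilon^2\sqrt\beta+\sigma)=C\lambda/\sqrt\beta.
$$

Fix $\delta\in(0,1)$. By Markov's inequality and (8), we can choose $\beta_0$ large and $c_0$ small so that the event
$$
F=\Big\{\tilde Y\in\mathcal S,\ \sup_{[T-1,T]}|r/\lambda-r_0|\le\delta\Big\}
$$
has probability at least $1/2$, for every detector of level $\beta$. This event depends only on the seed.

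**The estimator.** Let $J=\int_{T-1}^T\varphi\,dZ$, and condition on a seed in $F$. The pair $(\xi,V)$ keeps its Gaussian law, whose odd moments vanish. By (4),
$$
\operatorname{Cov}(\xi_T,J)=2\gamma\int_{T-1}^T\varphi(t)e^{A_p(T-t)}P_\infty Q\,\frac{r(t)}{\lambda}\,dt,\qquad \operatorname{Var}J\le C.
$$
By (14), the covariance has norm at least $c\gamma$ if $\delta$ was chosen small enough.

The best affine estimate based on $J$ reduces the squared error by $|\operatorname{Cov}(\xi_T,J)|^2/\operatorname{Var}J\ge c\gamma^2$. Use it on $F$, use zero elsewhere, and apply (6). ∎

### A.3 Proof of Lemma 3

Consider the attack-free loop. By (13), outside an event of probability $\frac23e^{-\beta}$, we have $M\le C\lambda$. Lemma 1 then gives existence and $|x_p^\top Qx_p|\le C\lambda$. Consequently,
$$
|\hat y_t|\le C\lambda+\sigma|X_t|,\qquad X_t=\tau^{-1}\int_0^te^{-(t-s)/\tau}dV_s .
$$
The process $t\mapsto\sqrt\tau X_{\tau t}$ is a fixed OU process. Apply (13) to it on $[0,T/\tau]$. Outside an event of probability $\frac13e^{-\beta}$,
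$$
\sigma^2\sup_{[0,T]}X^2\le C\sigma^2\tau^{-1}\big(\beta+\log(1/\tau)\big).
$$
If $\tau=1$, this is $C\sigma^2\beta$. Otherwise it equals $C\varepsilon^4\tau(\beta+\log(1/\tau))\le C\varepsilon^4\beta$. In both cases it is at most $C\lambda^2$. ∎

### A.4 Proof of Lemma 4

A fixed linear change of plant coordinates affects only the constants. We may therefore assume that $G=I$ and that $Q$ is diagonal.

**Step 1: Splitting the attack.** Since $d\tilde Y=\hat y\,dt+\tau\,d\hat y$,
$$
r=k*\hat y+\tau\big(k(0)\hat y+\dot k*\hat y\big).
$$
We write $r=r_1+r_2$ as follows.

- If $\sigma\ge\varepsilon^2$, take $r_1=0$ and $r_2=r$. Then $|r_2|\le C\lambda$ and $\alpha\le2\sigma/\varepsilon$.
- If $\sigma<\varepsilon^2$, take $r_1=k*\hat y$. Then $|r_1|+|\dot r_1|\le C\lambda$, $|r_2|\le C\tau\lambda$ and $\alpha\le2\varepsilon$.

In both cases,
$$
(|r_1|+|\dot r_1|)/\varepsilon+\varepsilon|r_2|/\sigma\le C\gamma.
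$$
Put $\chi=\xi+r_1/\varepsilon$, so that $x_p=\varepsilon\chi+r_2$. Then
$$
d\chi=A_p\chi\,dt+dW+p\,dt,\qquad dY=g\,dt+\sigma\big(dV+q^\top\chi\,dt\big), \tag{15}
$$
where
$$
p=(\dot r_1-A_pr_1)/\varepsilon,\qquad q=2\varepsilon Qr_2/\sigma,\qquad g=\varepsilon^2\chi^\top Q\chi+r_2^\top Qr_2.
$$
We have $|p|+|q|+|\chi-\xi|\le C\gamma$. In particular, all moments of $\chi_t$ are bounded uniformly in $t$.

**Step 2: A symmetric comparison.** Give the adversary the larger record $\mathcal R_t$, consisting of the seed and the paths of $Y,|\chi_1|,\dots,|\chi_n|$ up to time $t$. Because $Q$ is diagonal, $g$ is determined by this record.

Partition $[0,T]$ at times $0=t_0<\dots<t_N=T$. The first interval has length at most one and the others have length one. Let $\mu_j$ be the law of $(\mathcal R_{t_j},\chi_{t_j})$. A superscript $\sharp$ denotes the image of a measure under negation of the last component. Since $\chi_0=\xi_0$, we have $\mu_0^\sharp=\mu_0$.

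On $[t_j,t_{j+1}]$, define $d\bar{\mathbb P}=e^{-\ell}d\mathbb P$, where
$$
\ell=\int\big(p^\top dW+q^\top\chi\,dV\big)+\tfrac12\int\big(|p|^2+(q^\top\chi)^2\big)dt .
$$
Novikov's condition holds on short subintervals, because $p,q$ are bounded and $\chi$ is Gaussian plus a bounded term. Under $\bar{\mathbb P}$, the process $\chi$ follows the unforced OU equation, and $dY=g\,dt+\sigma\,d\bar V$ for a Brownian motion $\bar V$ independent of the noise driving $\chi$.

Apply Girsanov's theorem again to remove $g$, localizing at exit times of $\chi$ from balls. Given the past and the new segment of $\chi$, the new segment of $Y$ has density
$$
\exp\Big(\sigma^{-2}\int g\,dY-\tfrac12\sigma^{-2}\int g^2dt\Big)
$$
with respect to scaled Wiener measure. This density depends only on the record.

Thus, under $\bar{\mathbb P}$, the law at time $t_{j+1}$ is $\mu_j\mathsf K$, for a kernel $\mathsf K$ that acts in two stages. First, it draws the magnitude paths and the endpoint of an OU process started at $x=\chi_{t_j}$. Call their joint law $\pi_x$. Second, it draws $Y$ using only the record. Symmetry of the OU process gives
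$$
(\mu_j\mathsf K)^\sharp=\mu_j^\sharp\mathsf K. \tag{16}
$$

**Step 3: Forgetting the sign.** Consider a unit interval. We claim that, for each $R$, the measure $\pi_x\wedge\pi_{-x}$ has mass at least some $\kappa_R>0$ whenever $|x|\le R$.

Let $w$ be a Brownian motion started at $x$. Define $w_i'=-w_i$ until $w_i$ first vanishes, and $w_i'=w_i$ afterwards. Then $w'$ is a Brownian motion started at $-x$, with the same magnitudes as $w$. With probability at least some $p_R>0$, every coordinate vanishes before time one, and then the endpoints also agree.

The OU law has density
$$
\Lambda(w)=\exp\Big(\int(A_pw)^\top dw-\tfrac12\int|A_pw|^2dt\Big)
$$
with respect to Wiener measure. The expectation of $|\log\Lambda|$ is bounded for $|x|\le R$. So, for a large constant $a_R$, with probability at least $p_R/2$ the endpoints agree and $\Lambda(w),\Lambda(w')\ge e^{-a_R}$. The claim follows with $\kappa_R=e^{-a_R}p_R/2$.

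Write $\mathsf K=\mathsf M+\mathsf K^0$, where $\mathsf M$ uses $\pi_x\wedge\pi_{-x}$ in the first stage. Since $\mathsf M$ is unchanged under $x\mapsto-x$,
$$
\mu_j\mathsf M=\mu_j^\sharp\mathsf M. \tag{17}
$$

We choose a weight as in the proof of Harris' theorem by Hairer and Mattingly (2011). Let $\Psi_0(x)=x^\top Sx$, where $A_p^\top S+SA_p=-I$. Then $\mathsf K\Psi_0\le\rho_0\Psi_0+a$ for some $\rho_0<1$ and $a>0$. Let $\kappa>0$ be a lower bound for the mass of $\mathsf M$ on the set $\{\Psi_0\le4a/(1-\rho_0)\}$. Put
$$
\Psi=\Psi_0+2a/\kappa,\qquad \rho=\max\{1-\kappa/2,\,(1+\rho_0)/2\}<1 .
$$
On that set,
$$
\mathsf K^0\Psi\le\rho_0\Psi_0+a+(1-\kappa)\,2a/\kappa\le\rho\Psi.
$$
Off that set, $(\rho-\rho_0)\Psi_0\ge2a$ and $(1-\rho)2a/\kappa\le a$, so
$$
\mathsf K^0\Psi\le\rho_0\Psi_0+a+2a/\kappa\le\rho\Psi.
$$
Hence $\mathsf K^0\Psi\le\rho\Psi$ everywhere.

**Step 4: A recursion for the asymmetry.** Use the weighted Hellinger distance
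$$
H(\mu,\mu')^2=\int\Psi(x)\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2,
$$
where $x$ is the last component. It satisfies the triangle inequality and is invariant under $\sharp$.

The function $(s,s')\mapsto(\sqrt s-\sqrt{s'})^2$ is convex and homogeneous of degree one, hence subadditive. By (17), Jensen's inequality and Step 3, on each unit interval,
$$
H(\mu_j\mathsf K,\mu_j^\sharp\mathsf K)^2\le H(\mu_j\mathsf K^0,\mu_j^\sharp\mathsf K^0)^2\le\rho\,H(\mu_j,\mu_j^\sharp)^2. \tag{18}
$$
On the first interval, (18) holds because all its terms vanish.

Next, $(1-e^{-\ell/2})^2\le\frac14\ell^2(1+e^{-\ell})$. The Burkholder–Davis–Gundy inequality gives $\|\ell\|_{L^4}\le C\gamma$ under both $\mathbb P$ and $\bar{\mathbb P}$. The second moment of $\Psi(\chi_{t_{j+1}})$ is also bounded under both. Therefore
$$
H(\mu_{j+1},\mu_j\mathsf K)^2\le\tfrac14(\mathbb E+\bar{\mathbb E})\big[\Psi(\chi_{t_{j+1}})\ell^2\big]\le C\gamma^2. \tag{19}
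$$

Set $h_j=H(\mu_j,\mu_j^\sharp)$. Equations (16), (18) and (19) give
$$
h_{j+1}\le\sqrt\rho\,h_j+C\gamma,\qquad h_0=0.
$$
Thus $h_N\le C\gamma$, uniformly in $N$.

**Step 5: The conditional mean.** Let $m=\mathbb E[\chi_T\mid\mathcal R_T]$. The record has the same law under $\mu_N$ and $\mu_N^\sharp$. Factoring the difference of the two densities and applying Cauchy–Schwarz gives
$$
\mathbb E|m|^2=\tfrac12\int m^\top x\,(d\mu_N-d\mu_N^\sharp)\le C\,h_N\big(\mathbb E|m|^2\big)^{1/2}.
$$
Hence $\mathbb E|m|^2\le C\gamma^2$. The adversary's actual data are contained in $\mathcal R_T$, and $|\chi_T-\xi_T|\le C\gamma$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 6

Constants in this subsection and the next may depend on $T$, $b$ and the chosen profiles.

**Realizable probes.** This paragraph uses only $\varepsilon\to0$ and $\sigma/\varepsilon\to0$, which imply $\alpha\to0$ and $\beta^\star\to\infty$. Fix $\zeta$ with $I(\zeta)<b$, and use the shifts $(\sqrt{\beta^\star}\zeta,0)$.

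In probability and uniformly on $[0,T]$, we have $\xi'/\sqrt{\beta^\star}\to\zeta$ and $\sigma V'/\alpha\to0$. Since $\varepsilon^2\beta^\star=\alpha$, Lemma 1 applies with $M$ of order $\alpha$. Together with (8), it yields events of probability tending to one, depending only on the seed, on which
$$
\tilde Y\in\mathcal S\qquad\text{and}\qquad\sup_{[0,T]}|r/\alpha-r_\zeta|=o(1). \tag{20}
$$
This holds uniformly over detectors of level $b\beta^\star$.

**Lower bound.** Now also $\theta\to0$. On the events (20), feed $Z$ to the Kalman–Bucy filter designed for the observation $2r_\zeta^\top Q\xi\,dt+dV$. Its estimate is an integral of a bounded deterministic function against $dZ$. By (4), its mean-square error tends to $\operatorname{tr}P_\zeta(T)$. Equation (6) and continuity of $\Gamma$ give $\liminf\mathcal L\ge\Gamma(b)$.

**The detector.** Fix $\delta\in(0,1)$, and let
$$
\mathcal K=\Big\{t\mapsto\int_0^t\zeta^\top Q\zeta\,ds:\ I(\zeta)\le b+\delta\Big\}.
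$$
Let $\vartheta$ be the first time $t$ at which the uniform distance on $[0,t]$ from $\tilde Y/\alpha$ to $\mathcal K$ reaches $\delta$. Accept if this does not happen by time $T$.

Schilder's theorem for Gaussian measures (Deuschel and Stroock, 1989, §3.4) gives, for each $\delta'>0$ and all large $\beta^\star$,
$$
\mathbb P\Big(\operatorname{dist}\big(\xi/\sqrt{\beta^\star},\{I\le b+\delta\}\big)\ge\delta'\Big)\le e^{-(b+\delta/2)\beta^\star}.
$$
Also,
$$
\mathbb P\Big(\sup_{[0,T]}|V|>\delta'/\varepsilon\Big)\le4e^{-\delta'^2/(2T\varepsilon^2)},\qquad \varepsilon^{-2}/\beta^\star=1/\alpha\to\infty.
$$
Outside these two events, Lemma 1 places the attack-free path $Y/\alpha$ within $C(\delta'+\sqrt\alpha)$ of $\mathcal K$. For small $\delta'$, the detector therefore eventually has level $b\beta^\star$.

**Upper bound.** Fix any attack. Consider the auxiliary model with the same attack rule and the observation
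$$
dY=\big(r^\top Qr+2\varepsilon r^\top Q\xi\big)\mathbf 1\{t\le\vartheta\}\,dt+\sigma\,dV .
$$
Up to time $\min\{\vartheta,T\}$, the relative entropy of the true law with respect to the auxiliary law is at most
$$
\frac{\varepsilon^4}{2\sigma^2}\,\mathbb E\int_0^T(\xi^\top Q\xi)^2dt\longrightarrow0.
$$
Their total variation distance up to that time tends to zero, uniformly over attacks.

The auxiliary observation is affine in $\xi$, with bounded coefficients determined by past data. The model is therefore conditionally Gaussian, and its conditional covariance $P'$ solves the Riccati equation pathwise (Liptser and Shiryaev, 2001, Ch. 12). That equation is (12) with $r_\zeta$ replaced by
$$
\frac{r}{\alpha(1-\theta)}\mathbf 1\{t\le\vartheta\}.
$$
Up to $\min\{\vartheta,T\}$, each path $r/\alpha$ is within $C\delta$ of some $r_\zeta$ with $I(\zeta)\le b+\delta$. Switching off a sensor can only increase the covariance. Continuous dependence of the Riccati solution thus gives, on every path,
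$$
\operatorname{tr}P'(T)\ge\operatorname{tr}P_\infty-\Gamma(b+\delta)-C\delta-o(1).
$$
Hence no estimate in the auxiliary model reduces the squared error by more than $\Gamma(b+\delta)+C\delta+o(1)$.

In the true model, let $\hat\xi=m_T$ when there is no alarm and $|m_T|\le L$, and let $\hat\xi=0$ otherwise. Since $\mathbb E|m_T|^4\le C$,
$$
\mathbb E\big[|m_T|^2\mathbf 1\{\tilde Y\in\mathcal S\}\big]\le\mathbb E\big[2\hat\xi^\top\xi_T-|\hat\xi|^2\big]+C/L^2.
$$
For fixed $L$, the last integrand has a bounded second moment in both models, and it vanishes if an alarm occurs. Its two expectations therefore differ by $o(1)$. Letting $\varepsilon\to0$, then $L\to\infty$ and $\delta\to0$, gives $\limsup\mathcal L\le\Gamma(b)$. ∎

### A.6 Proof of Theorem 7

The first limit follows from Theorem 5 and monotonicity in $\beta$. Indeed, eventually $\sigma\le\varepsilon$, so that $\beta^\star\le2\sigma^{-2}$ and $\varepsilon^2\beta\le2\beta/\beta^\star$.

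For the second limit, $\beta/\beta^\star\to\infty$ makes (20) available for every fixed $\zeta\in H^1$. By (6), it suffices to obtain arbitrarily small mean-square error on those events. Analyticity implies that $k$ spans $\mathbb R^n$ on every interval of positive length.

**A sufficient condition.** Suppose that, for arbitrarily small $\Delta>0$, there are $\zeta$ and times $t_1,\dots,t_n\in[T-\Delta,T]$ with the following property. The unit vectors $e_i$ along $Qr_\zeta(t_i)$ form a matrix whose inverse is bounded independently of $\Delta$.

Use the profile $K\zeta$, for which $r_{K\zeta}=K^2r_\zeta$. By (4), the statistic
$$
\frac{Z_{t_i}-Z_{t_i-\delta}}{2K^2\delta\,|Qr_\zeta(t_i)|}
$$
converges to $e_i^\top\xi_{t_i}$ in mean square, as first $\varepsilon\to0$, then $K\to\infty$, and then $\delta\to0$. Since $\mathbb E|\xi_T-\xi_{t_i}|^2\le C\Delta$, these statistics estimate $\xi_T$ with limiting error at most $C\Delta$. This proves the claim under the stated condition.

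**Case (a).** Choose $f_\pm$ with $f_\pm^\top Qf_\pm=\pm1$ and $f_+^\top Qf_-=0$. Every smooth function $u$ equals $\zeta^\top Q\zeta$ for
$$
\zeta=\tfrac12(1+u)f_++\tfrac12(1-u)f_- .
$$
Fix increasing times $t_i\in[T-\Delta,T]$. Choosing $u$ successively on the intervals ending at these times, we can prescribe every $r_\zeta(t_i)$. Since $Q$ is nonsingular, we can make the $e_i$ the standard basis.

**Case (b).** We may assume that $Q$ is definite. Profiles $\zeta=\varphi f$ produce the inputs $\pm\varphi^2$, which include narrow smooth pulses of any size and one fixed sign. For $n=1$, one pulse suffices.

For $n=2$, let $k_0=\lim_{t\downarrow0}k(t)/|k(t)|$. Fix $t_*\in(0,T/2)$ with $k(t_*)$ not parallel to $k_0$. A narrow pulse at $T-\Delta-t_*$ makes $r_\zeta(T-\Delta)$ nearly parallel to $k(t_*)$. A second, much larger pulse at $T-\Delta/2$ makes $r_\zeta(T)$ nearly parallel to $k(\Delta/2)$, and hence to $k_0$. The sufficient condition follows.

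**Case (c).** Choose coordinates with $G=I$ and $Q$ diagonal. The diagonal entries are distinct and nonzero. No coordinate of $k$ vanishes identically, so a suitably placed large pulse makes every $|r_{\zeta,i}(T)|$ as large as we wish.

Put $\chi=\xi+r_\zeta$. Since $\alpha/\varepsilon\to1$ and $\sigma/\varepsilon^2\to0$, equations (1) and (20) give
$$
Y/\varepsilon^2\longrightarrow\int_0^{\cdot}\chi^\top Q\chi\,dt
$$
uniformly, in probability.

We use iterated quadratic covariations, as in Yor (1979). The processes $q_j=\chi^\top Q^j\chi$ satisfy $d\langle q_1,q_j\rangle=4q_{j+1}dt$. Hence the limiting path determines $q_1(T),\dots,q_n(T)$. Inverting a Vandermonde matrix gives every $|\chi_i(T)|$. The estimate
$$
\hat\xi_i=\operatorname{sign}\big(r_{\zeta,i}(T)\big)\,|\chi_i(T)|-r_{\zeta,i}(T)
$$
has error at most $4|\xi_i(T)|\,\mathbf 1\{|\xi_i(T)|>|r_{\zeta,i}(T)|\}$. This is arbitrarily small in mean square for a large pulse.

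Finally, approximate this estimate in mean square by a bounded continuous functional of the limiting path. Applying that functional to $Y/\varepsilon^2$ and using bounded convergence completes the proof. ∎
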